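# Determining the Duality State of a Geometric Program of Bounded Degree of Difficulty in Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an exact algorithm for deciding which duality state holds for a posynomial geometric program and its dual. For each fixed bound $d$ on the *degree of difficulty*, it uses $O(L^{O((d+1)^2)})$ arithmetic operations and comparisons on rational numbers, counted at unit cost, where $L$ is the input length. The numbers of variables and constraints are unrestricted, exponents are written in binary, and no constraint qualification or bound on the variables is assumed.

Convexity is not needed. Within the same bound we decide consistency, boundedness and attainment for *signomial* programs of degree of difficulty at most $d$, and we compare their values exactly with any rational number. The main tool is an algorithm that finds all regular solutions of a system of polynomial and power product equations in a fixed number of unknowns. Its cost is doubly logarithmic in the accuracy and in the conditioning. The bounds count operations, not bits.

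**Key words:** Geometric programming, duality states, degree of difficulty, signomial programming, fewnomials, arithmetic complexity.

## 1 Introduction

A *signomial program* has the form

$$
(SP)\qquad V:=\inf\{\,g_0(t)\ \mid\ t\in R^m_{++},\quad g_k(t)\le\sigma_k\ \text{ or }\ g_k(t)=\sigma_k,\quad k=1,\dots,p\,\},
$$

where

$$
g_k(t)=\sum_{i\in[k]}c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}},\qquad c_i\neq0, \tag{1}
$$

and the nonempty sets $[0],\dots,[p]$ partition $\{1,\dots,n\}$. All data are rational. The *posynomial* program $(GP)$ is the case in which every $c_i$ is positive and every constraint reads $g_k(t)\le1$. With $A=(a_{ij})$,

$$
\text{degree of difficulty}:=n-\operatorname{rank}A-1. \tag{2}
$$

This is the classical number $n-m-1$ of [8] once redundant variables have been removed. A monomial that occurs in two constraints is counted twice.

A posynomial program can be inconsistent although its constraints can be met within every positive tolerance. As a result, $(GP)$ and its dual have seven duality states [11], against four in linear programming. Kortanek, Xu and Ye [14] observed that no algorithm had been designed to tell these states apart, and they offered their infeasible interior-point method as a first step.

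Polynomial methods are available for approximate solution; see [6, 10] for the unconstrained case. However, a cost proportional to $\log(1/\epsilon)$ is too high for the exact question. The constraints

$$
\tfrac12t_1^{-1}\le1,\qquad t_2^{-1}\le1,\qquad t_2+t_1^{2^L}\le1
$$

cannot be met within arbitrarily small tolerances, yet $t=(1/2,1)$ violates them by only $2^{-2^L}$. General decision methods for the reals [2] are exponential in $m$ and in the length of the exponents.

We settle the question, with polynomially many arithmetic operations, for every fixed degree of difficulty. We also do so for nonconvex programs.

The closest earlier results come from the theory of fewnomials:

- Polynomial arithmetic bounds for sparse equations in **one variable** are due to Rojas and Ye [18] for trinomials and to Sagraloff [19] in general.
- For **one polynomial with $m+2$ terms**, Bihan, Rojas and Stella [4] decide the existence of real roots, and Pébay, Rojas and Thompson [15] approximate the supremum.
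- For **$m$ equations with $m+2$ monomials in all**, Rojas [17] counts the real roots.

The bounds in [4, 17] are bit bounds for fixed $m$, and in that respect they are stronger than ours. We know of no earlier polynomial bound, in either model, for $m+k$ terms with arbitrary $m$ and arbitrary fixed $k$. Some restriction on $k$ is to be expected, since detecting roots is NP-hard for $k=m^{\epsilon}$ [4].

Several ideas are borrowed. The induction on the number of power products is Khovanskii's [12]. Bihan and Sottile [5] combined it with Gale duality, and Bates and Sottile [3] turned it into a numerical continuation method. Bisection followed by Newton's method is used as in Ye [20]. Signomial constraints are split as in Duffin and Peterson [7], and doubly exponentially small numbers serve as generic parameters as in Koiran [13]. The new ingredients are a way of locating a root on a curve without tracing the curve, and a rational family of bounded dimension that captures a degenerate nonconvex program.

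Section 2 states the results. Section 3 introduces systems with few power products, and Section 4 solves them. Section 5 applies this to minimization over open sets. In Section 6 we recover the value and the duality state of the original program. Section 7 concludes.

## 2 The dual program and the duality states

The dual of $(GP)$ is

$$
(GD)\qquad V_{GD}:=\sup\Big\{\prod_{i=1}^n(c_i/x_i)^{x_i}\prod_{k=1}^p\lambda_k^{\lambda_k}\ \Big|\ \sum_{i\in[0]}x_i=1,\ A^Tx=0,\ x\ge0\Big\},
$$

where $\lambda_k=\sum_{i\in[k]}x_i$.

**Definition 1** *Let $V(s)$ be the value of $(GP)$ with constraints $g_k(t)\le1+s$, where an inconsistent program has value $\infty$. Program $(GP)$ is **subconsistent** if $V(s)<\infty$ for every $s>0$. Its **subvalue** is $\bar V=\lim_{s\downarrow0}V(s)$.*

We use the duality theorem of Duffin, Peterson and Zener [8, p. 166] in the form

$$
V_{GD}=\bar V\quad\text{whenever }(GD)\text{ is consistent.} \tag{3}
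$$

Table 1 shows the seven states of [11].

Table 1: The duality states

| $(GP)$ | $(GD)$ consistent, bounded | $(GD)$ unbounded | $(GD)$ inconsistent |
|---|---|---|---|
| consistent | $0<V<\infty$ | impossible | $V=0$ |
| subconsistent, inconsistent | $0<\bar V<\infty$ | $\bar V=\infty$ | $\bar V=0$ |
| not subconsistent | impossible | occurs | occurs |

An *operation* is an addition, subtraction, multiplication, division or comparison. No logarithms, roots or rounding are used. Exponents are given in binary. Coefficients and right-hand sides may be given in binary or by straight-line programs. The input length is $L$, and we write

$$
\varepsilon_\ell:=2^{-2^\ell}.
$$

**Theorem 1** *Fix $d\ge0$. There is a deterministic algorithm which, given a program $(SP)$ of degree of difficulty at most $d$ and an integer $\ell\ge1$, uses $O\big((L+\ell)^{O((d+1)^2)}\big)$ operations and*

1. *decides whether $V=\infty$, $V=-\infty$, or $V$ is finite;*
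2. *if $V$ is finite, decides whether it is attained, computes it within $\varepsilon_\ell$, and finds the sign of $V-r$ for a rational $r$ included in the input.*

**Theorem 2** *For a posynomial program of degree of difficulty at most $d$, the same number of operations suffices to determine the duality state and to compute each finite one of $V,\bar V,V_{GD}$ within $\varepsilon_\ell$.*

**Corollary 1** *Fix $k\ge1$. The nondegenerate positive solutions of $m$ rational polynomial equations in $m$ unknowns, involving $m+k+1$ monomials in all, can be counted with $O(L^{O(k^2)})$ operations.*

Constants in exponents of $L$ are absolute. The other constants depend on $d$ or $k$.

**Remark 1** *In the Turing model, these decision problems therefore lie in $P^{\mathrm{PosSLP}}$ [1]. A polynomial bit bound would settle an open problem already for $d=0$. Given positive rationals $\gamma_i$ and positive integers $b_i$, put $x=b/\sum b_i$ and $c_i=x_i\gamma_i$, and choose $A$ so that $b$ spans the kernel of $A^T$. The unconstrained program then has value $\prod\gamma_i^{x_i}$. Comparing this value with $1$ in polynomial bit time is known to be possible only under number-theoretic conjectures [9].*

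## 3 Systems with few power products

In Sections 3 and 4 the dimension $D$ is fixed and $L$ is a size parameter. Constants may depend on $D$, except in exponents of $L$.

**Definition 2** *Let $P_1,\dots,P_N$ be real polynomials in $y\in R^D$, and let $\Omega=\{y\mid P_i(y)>0\text{ for all }i\}$.*

- *A **power product** is a function $u=\prod P_i^{b_i}$ on $\Omega$ with integers $b_i$.*
- *A **system of order** $h$ is a system $f_1=\dots=f_D=0$ on $\Omega$ in which $f_r=u_r-1$, with $u_r$ a power product, for $r\le h$, and $f_r$ is a polynomial for $r>h$.*
- *Its **degree** is $N$ plus the sum of the degrees of the $P_i$ and of the $f_r$ with $r>h$.*
- *It has **size** $L$ if its degree is at most $L$, each $u_r$ has $\sum|b_i|\le2^L$, and all coefficients are at most $1/\varepsilon_L$ in absolute value.*
- *A solution is **nondegenerate** if $\det f'(y)\ne0$. A point $y$ is **$L$-regular** if $|y|\le1/\varepsilon_L$, all $P_i(y)\ge\varepsilon_L$, and $|\det f'(y)|\ge\varepsilon_L$.*

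**Theorem 3** *Given a system of size $L$ and order $h$, one can compute $O(L^{O(D)})$ points, among which is a point within $\varepsilon_L$ of each $L$-regular solution, with $O(L^{O(D(h+1))})$ operations.*

The proof occupies this section and the next, and is by induction on $h$.

For $h=0$ the theorem is a case of a result of Renegar [16]. For a quantifier-free formula in $D$ variables with at most $L$ polynomials of degree at most $L$, his algorithm uses $L^{O(D)}\log\log(3+R/\epsilon)$ operations. It returns $L^{O(D)}$ points, including one within $\epsilon$ of each connected component of the set of solutions of norm at most $R$. A nondegenerate solution is such a component.

Call a quantity **controlled** if its absolute value is at most $1/\varepsilon_{O(L)}$, and **moderate** if its reciprocal is controlled as well. A product of $2^{O(L)}$ controlled quantities is controlled. In particular, if $y$ is controlled and the $P_i(y)$ are moderate, then the power products are moderate and their first two derivatives are controlled.

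**Lemma 1** *Suppose Theorem 3 holds for order $h$. There is a constant $C$ such that, for $L'\ge CL$, one call at size $L'+2$ and $O(L'^{\,O(D)})$ further operations produce a **clean list**. This is a list in one-to-one correspondence with a set of nondegenerate solutions that includes all $L$-regular ones, each entry being within $\varepsilon_{L'}$ of its solution.*

**Proof** At an $(L+1)$-regular point the inverse of $f'$ is controlled, and $f''$ is controlled on a ball of moderate radius. By the inverse function theorem, $f$ is injective with nonsingular derivative on a possibly smaller ball of moderate radius. If $|f|\le\varepsilon_{L'}^2$ at the center and $C$ is large, this ball contains a solution within $\varepsilon_{L'}$ of the center.

Keep the returned points that are $(L+1)$-regular and satisfy $|f|\le\varepsilon_{L'}^2$. These include the approximations to all $L$-regular solutions. Two kept points belong to the same solution exactly when their distance is at most $2\varepsilon_{L'}$, so duplicates can be removed.

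Q.E.D.

Now let $h\ge1$. After rescaling $y$, we may assume that the solutions of interest have $|y|\le1/2$. We add $1-|y|^2$ to the list of the $P_i$. For a system of size $L$ and its $L$-regular solutions, these steps change $L$ by a constant factor. Put $P=\prod P_i$. Then $\Omega$ lies in the unit ball and $P$ vanishes on its boundary.

Drop the equation $g:=f_h$ and let

$$
\Gamma=\{y\in\Omega\mid f_r(y)=0\text{ for }r\ne h\}.
$$

The vectors $\omega_r=P\,\nabla\log u_r$ for $r\le h$, and $\omega_r=\nabla f_r$ for $r>h$, are polynomial. Let $J=\det(\omega_1,\dots,\omega_D)$. Let $X$ be the vector of cofactors of $\omega_h$ in this determinant, so that $X\cdot\omega_h=J$ and $X\cdot\omega_r=0$ for $r\ne h$.

Fix an index $j$. Where $X_j\neq0$, the set $\Gamma$ is a smooth curve with local parameter $\tau=y_j$. Differentiation with respect to $\tau$ is $\partial=X_j^{-1}X\cdot\nabla$, and

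$$
\partial g=\frac{u_h\,J}{P\,X_j}. \tag{4}
$$

Put $G=PJX_j$. Differentiating the logarithm of (4) twice eliminates $u_h$ and gives

$$
\partial^2\log|\partial g|=H/G^4 \tag{5}
$$

for a polynomial $H$. The polynomials $G$ and $H$ have degree $O(L)$. Their coefficients are controlled if the system has size $L$.

The next bound is of Khovanskii's type [12]. We include its short proof.

**Lemma 2** *A system of degree at most $L$ has $O(L^D)$ nondegenerate solutions, whatever its coefficients and exponents.*

**Proof** For $h=0$ this is Bézout's theorem. For $h\ge1$, take a finite set of nondegenerate solutions and rescale as above. Each has $J\ne0$, and hence $X_j\ne0$ for some $j$.

Fix $j$. Choose $\rho>0$ below the nonzero values of $G^2$ at these solutions, and such that $\rho$ is a regular value of $G^2$ on the curve $\Gamma\cap\{G\ne0\}$. Each component of $\Gamma\cap\{G^2>\rho\}$ is a graph over an interval of $\tau$. By (4), $g$ is strictly monotone on it, so it carries at most one solution.

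The set $\Gamma\cap\{G^2\ge\rho\}$ is compact. Therefore each component has a right endpoint, which is a nondegenerate solution of the system obtained by replacing $g$ with $G^2-\rho$. Different components have different right endpoints. The new system has order $h-1$ and degree $O(L)$. Summing over $j$ and using induction gives the bound.

Q.E.D.

We fix an integer $Z=O(L^D)$ that bounds the number of nondegenerate solutions of each auxiliary system in the next section.

## 4 The algorithm

Let $y^*$ be an $L$-regular solution of a system of size $L$ and order $h\ge1$. The algorithm makes several choices from short lists and tries all of them. We analyze the choices that are right for $y^*$.

Since $J(y^*)$ is moderate and $J=X\cdot\omega_h$, we can choose $j$ with $X_j(y^*)$ moderate. Next choose $c\in\{0,1\}$ with $|H/G^4-c|\ge1/2$ at $y^*$, and put

$$
Q=G^2\,(H-cG^4)^2.
$$

Then $Q(y^*)\ge3\rho_0$, where $\rho_0=\varepsilon_{C_0L}$ for a suitable constant $C_0$.

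The set

$$
K=\{y\in\Gamma\mid Q(y)\ge\rho_0/2\}
$$

is compact. All factors of $Q$ are controlled on the unit ball. Hence $P_i$, $J$, $X_j$, $u_h$ and $\partial g$ are moderate on $K$, and $\partial y$ is controlled there.

Two kinds of systems of order $h-1$ will be solved recursively. The **slice at** $\tau$ replaces $g$ by $y_j-\tau$. The **level system at** $\rho$ replaces $g$ by $Q-\rho$. Both have size $O(L)$. On $\Gamma$, their Jacobian determinants are $X_j$ and $X_j\,\partial Q$, up to sign and a power of $P$. In particular, every point of $K$ is an $O(L)$-regular solution of its slice.

### 4.1 Choosing a level

Put

$$
\eta=\frac{\rho_0}{20(Z+1)},\qquad \rho_i=\rho_0\Big(1+\frac{i}{Z+1}\Big),\quad i=0,\dots,Z.
$$

**Lemma 3** *For some $\rho\in\{\rho_0,\dots,\rho_Z\}$,*

$$
y\in\Gamma,\quad|Q(y)-\rho|\le\eta\quad\Longrightarrow\quad|\partial Q(y)|\ge\eta. \tag{6}
$$

**Proof** Choose $\eta'\in[\eta,2\eta]$ such that $\pm\eta'$ are regular values of $\partial Q$ on the curve $\Gamma\cap\{Q>0\}$.

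Suppose (6) fails for $\rho_i$. Start at an offending point and follow $\Gamma$ with $\tau$ increasing, as long as $|\partial Q|<\eta'$. Since $\tau$ ranges over at most $[-1,1]$, we have $|Q-\rho_i|\le5\eta$ along the way. The path therefore stays in $K$. It cannot reach $\tau=1$, so it arrives at a point where $|\partial Q|=\eta'$.

This point is a nondegenerate solution of the system in which $g$ is replaced by $(X\cdot\nabla Q)^2-\eta'^2X_j^2$. The $\rho_i$ are $20\eta$ apart, so different $i$ give different solutions. By Lemma 2, at most $Z$ of the $Z+1$ levels can fail.

Q.E.D.

Fix such a $\rho$. By (6), every solution of the level system is $O(L)$-regular, so all of them can be approximated by recursion. Let $E$ consist of their $\tau$-coordinates together with $\pm1$.

Let $(a,b)$ be an interval between consecutive points of $E$. Over it, $\Gamma\cap\{Q>\rho\}$ consists of at most $Z$ disjoint graphs $y(\tau)$, each defined on all of $(a,b)$. Indeed, a local graph stays in the compact set $K$ and cannot meet $Q=\rho$, so it can be continued. We call these graphs **branches**.

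**Lemma 4** *On a branch put $\gamma(\tau)=g(y(\tau))$ and $w(\tau)=\min(\tau-a,\,b-\tau)$. There is an integer $M=2^{O(L)}$ such that*

$$
\big|(\log|\gamma'|)'(\tau)\big|\le M/w(\tau). \tag{7}
$$

*If $\gamma(\tau^*)=0$, $r\le w(\tau^*)/(8M)$, $\theta\le1$ and $|\tau-\tau^*|\le\theta r$, then*

$$
\big|\tau-\gamma(\tau)/\gamma'(\tau)-\tau^*\big|\le\theta^2r/2. \tag{8}
$$

**Proof** Since $\gamma'$ is moderate, $\psi=\log|\gamma'|-c\tau^2/2$ is bounded in absolute value by some $M_0=2^{O(L)}$. By (5) and $Q>0$, $\psi''$ does not vanish. So $\psi$ is convex or concave, and $|\psi'|\le2M_0/w$. This gives (7) with $M=2M_0+1$.

For (8), write $\gamma(\tau)=\gamma'(\xi)(\tau-\tau^*)$ with $\xi$ between $\tau$ and $\tau^*$. On that segment $w\ge w(\tau^*)/2$. By (7), $|\log(\gamma'(\xi)/\gamma'(\tau))|\le\theta/4$. Hence $|1-\gamma'(\xi)/\gamma'(\tau)|\le\theta/2$, which gives (8).

Q.E.D.

Thus Newton's method converges quadratically once $\tau^*$ is known to $O(L)$ bits, relative to its distance from $E$. This is so however small that distance is.

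### 4.2 Comparing with a root

Let $\tau^*=y_j^*$. Put $\delta_0=\varepsilon_{C_1L}$ and $\delta=\delta_0^3$. All clean lists are computed to accuracy $\varepsilon_{C_2L}$. Here $C_1$ is large in terms of $C_0$, and $C_2$ is large in terms of $C_1$.

It suffices to find some $\tau$ with $|\tau-\tau^*|\le\delta_0$. Since $Q(y^*)\ge3\rho_0$ and $\partial y$ is controlled, the curve through $y^*$ then reaches the slice at $\tau$ inside $K$, at a point within a controlled multiple of $\delta_0$ of $y^*$. Solving that slice gives the required approximation.

If $\tau^*$ is within $\delta_0/2$ of $E$, an approximate point of $E$ will do. So assume that $\tau^*\in(a,b)$ and $w(\tau^*)>\delta_0/2$. Let $\tilde a,\tilde b$ be computed approximations, within $\delta$ of $a,b$.

We cannot tell which solution of a slice lies on the branch of $y^*$. We count instead. Let

$$
\nu(\tau)=\#\{\text{branches with }\gamma(\tau)\gamma'(\tau)>0\}.
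$$

Each $\gamma$ is strictly monotone. Its contribution to $\nu$ is therefore constant, or changes once from $0$ to $1$ at its zero. With $v=\nu(\tau^*)+1\le Z$ we have

$$
\nu(\tau)\ge v\iff\tau>\tau^*. \tag{9}
$$

**SUB 1 Testing a number $\tau$**

- If $\tau\le\tilde a+2\delta$, answer *low*. If $\tau\ge\tilde b-2\delta$, answer *high*.
- Otherwise compute a clean list for the slice at $\tau$, and count its entries with $Q>\rho$ and $g\,\partial g>0$.
- Answer *high* if the count is at least $v$, and *low* otherwise.

**Lemma 5** *The answer* high *implies $\tau^*\le\tau+\delta$. The answer* low *implies $\tau^*\ge\tau-\delta$.*

**Proof** The answers in the first step are correct because $w(\tau^*)>\delta_0/2$. In the remaining case, $\tau\in(a,b)$ is at distance more than $\delta$ from $E$.

Every solution of the slice then has $|Q-\rho|\ge\eta\delta$. Otherwise, by (6), moving along $\Gamma$ would reach $Q=\rho$ with a change in $\tau$ of less than $\delta$. For large $C_2$, the entries with $Q>\rho$ therefore correspond exactly to the branches.

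For each such entry, the computed sign of $\partial g$ is correct. So is the sign of $g$, unless $|\gamma(\tau)|<(\delta/2)\inf|\gamma'|$. In that case the branch has a zero within $\delta/2$ of $\tau$. It follows that the count lies between $\nu(\tau-\delta/2)$ and $\nu(\tau+\delta/2)$. Now apply (9).

Q.E.D.

### 4.3 Locating the root

We describe the case $w(\tau^*)=\tau^*-a$. The other case is symmetric.

**SUB 2 Finding $\tau^*$ within $\delta_0$**

1. Bisect on the integer $e$, between $-2$ and $\log_2(8/\delta_0)$, to find $\tilde w=2^{-e}$ such that $\tilde a+\tilde w$ tests *low* and $\tilde a+2\tilde w$ tests *high*. Put $r=\tilde w/(16M)$.
2. Bisect between these two points, keeping a *low* left end and a *high* right end, until the interval has length at most $r/2$. Let $\tau$ be its midpoint and put $\theta=1/2$.
3. **While** $\theta r>\delta_0$ **do**
   - Compute a clean list for the slice at $\tau$. For each entry form $\tau'=\tau-g/\partial g$, when this is defined.
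   - Accept any $\tau'$ for which $\tau'-\frac34\theta^2r$ tests *low* and $\tau'+\frac34\theta^2r$ tests *high*.
   - Set $\tau\leftarrow\tau'$ and $\theta\leftarrow\theta^2$.

**Lemma 6** *SUB 2 returns $\tau$ with $|\tau-\tau^*|\le\delta_0$, after solving $O(LZ)$ slices.*

**Proof** In Step 1, the two extreme values of $e$ test *high* and *low* respectively. There are $2^{O(L)}$ values of $e$, so $O(L)$ tests suffice. Lemma 5 gives $w(\tau^*)\ge\tilde w/2$, and hence $r\le w(\tau^*)/(8M)$.

Step 2 takes $O(\log M)=O(L)$ tests and yields $|\tau-\tau^*|\le r/4+\delta\le r/2$.

In Step 3 we maintain $|\tau-\tau^*|\le\theta r$. While the loop runs, $\theta^2r>\delta_0^2>8\delta$. By (8), for large $C_2$ the entry on the branch of $y^*$ gives $|\tau'-\tau^*|\le\theta^2r/2+\delta$. By Lemma 5, this candidate passes both tests. Conversely, any candidate that passes satisfies

$$
|\tau'-\tau^*|\le\tfrac34\theta^2r+\delta\le\theta^2r.
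$$

Since $\theta$ is squared in each pass, there are $O(L)$ passes, each with $O(Z)$ tests.

Q.E.D.

**ALG 1 All regular solutions of a system of order $h\ge1$**

Rescale as in Section 3. **For** each $j$, $c$ and $\rho\in\{\rho_0,\dots,\rho_Z\}$ **do**

1. Compute a clean list for the level system at $\rho$. Let $\tilde E$ consist of its $\tau$-coordinates and $\pm1$.
2. For each pair $\tilde a<\tilde b$ in $\tilde E$, each $v\le Z$ and each choice of the nearer endpoint, call **SUB 2**. Abandon a call that accepts no candidate or exceeds the bound of Lemma 6.
3. For each $\tau\in\tilde E$ and each $\tau$ returned in Step 2, output a clean list for the slice at $\tau$.

Slices with $|\tau|\ge1$ are empty and are skipped.

**Proof of Theorem 3** For each $L$-regular solution, one combination of choices is the one analyzed above, so that solution is approximated. There are $O(Z^4)$ combinations, and $O(LZ^5)$ recursive calls of size $O(L)$ and order $h-1$. The output has $O(Z^5)$ points.

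A power product is evaluated with $O(L^2)$ operations by repeated squaring. The polynomials $X,G,H,Q$ are formed with $O(L^{O(D)})$ operations. The cost therefore satisfies

$$
T_h(L)\le O(L^{O(D)})\big(T_{h-1}(CL)+1\big),
$$

and the theorem follows.

Q.E.D.

The cost of a recursive call does not depend on the bit length of $\tau$. This is what allows the Newton iterations to be nested without rounding.

## 5 Minimizing a power product over an open set

A first-order formula over the reals has **format** $L$ if it has at most $L$ variables and $L$ polynomials, the polynomials have integer coefficients, and their degrees and coefficient lengths are at most $2^L$. We only use formulas whose number of quantifier blocks is bounded by an absolute constant.

By quantifier elimination [2, Theorem 14.16], such a formula is equivalent to a quantifier-free one whose degrees and coefficient lengths are less than $2^{L^{O(1)}}$. This has the following consequences.

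**Lemma 7** *There is an absolute constant $c_0$ such that the following hold for formulas of format $L\ge2$, with $q=L^{c_0}$.*

*(a) A formula in one free variable $s$ has constant truth value on $0<s\le\varepsilon_q$.*

*(b) A nonzero real number defined by such a formula has absolute value between $\varepsilon_q$ and $1/\varepsilon_q$.*

*(c) A set with empty interior in $R^{1+D}$, defined by such a formula, meets the curve $(s,s^{B},s^{B^2},\dots,s^{B^D})$, with $B=2^q$, in finitely many points.*

**Proof** Parts (a) and (b) follow from Cauchy's bounds on the nonzero roots of an integer polynomial. In (c), the set lies in the zero sets of finitely many nonzero polynomials of degree less than $B$. The substitution sends distinct monomials of such a polynomial to distinct powers of $s$.

Q.E.D.

The equation $w=u(y)$, for a power product $u$, is polynomial once denominators are cleared. Infima and limits need a bounded number of quantifier blocks. Every formula below therefore has format polynomial in the size of its data, with an absolute exponent. Lemma 7 is applied a bounded number of times in succession.

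**Proposition 1** *Fix $D$ and $h$. Let $u_0,\dots,u_h$ be power products on $\Omega\subset R^D$ with $0<u_0<1$, and let*

$$
U=\{y\in\Omega\mid\alpha_r<u_r(y)<\beta_r,\ r=1,\dots,h\}.
$$

*Suppose that the degrees and exponents obey the bounds for size $L$. Suppose also that all coefficients and all $\alpha_r,\beta_r$ are rational, with numerators and denominators at most $1/\varepsilon_L$ in absolute value. Then $\inf_Uu_0$, taken to be $1$ if $U$ is empty, can be computed within $\varepsilon_L$ with $O(L^{O((D+h)^2)})$ operations.*

**Proof** We will return the least value of $u_0$ over a list of points checked to lie in $U$, or $1$ if there is no such point. So we may assume $U\neq\emptyset$.

For $s>0$ and $z\in R^D$, define on $U_s=U\cap\{|y|<1/s\}$

$$
W=(1-s^2|y|^2)\prod_iP_i\prod_{r=1}^h(u_r-\alpha_r)(\beta_r-u_r),\qquad\Psi=u_0+\frac sW-z\cdot y.
$$

The function $W$ is positive on the bounded open set $U_s$ and tends to zero at its boundary. Hence $\Psi$ has a global minimizer whenever $U_s\neq\emptyset$.

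By Sard's theorem, the pairs $(s,z)$ for which $\Psi$ has a degenerate critical point form a null set. Take $z=(s^B,\dots,s^{B^D})$, with $B$ from Lemma 7(c). Then all critical points are nondegenerate for all small $s$.

As $s\to0$, we have $\Psi(y)\to u_0(y)$ for each $y\in U$, while $\Psi\ge u_0-O(s)$ on $U_s$. So the following statement holds for all small $s$:

> $U_s$ is nonempty, and each global minimizer of $\Psi$ is a nondegenerate critical point with $u_0\le\inf_Uu_0+\varepsilon_L/2$.

By Lemma 7(a), it holds at $s=\varepsilon_{q}$ for a computable $q=L^{O(1)}$. Fix this $s$.

Introduce variables $w_0,\dots,w_h$ and the equations $u_r(y)/w_r=1$. In $\nabla\Psi$, replace $u_r$ by $w_r$ and $\nabla u_r$ by $w_r\nabla\log u_r$. After multiplication by $PW^2$, the condition $\nabla\Psi=0$ becomes $D$ polynomial equations of degree $O(L)$ in $(y,w)$.

We obtain a system of order $h+1$ in $D+h+1$ unknowns. Its domain is defined by the positivity of the $P_i$, the $w_r$, $1-s^2|y|^2$, and, for $r\ge1$, $w_r-\alpha_r$ and $\beta_r-w_r$. Eliminating $w$ from the Jacobian at a solution leaves $PW^2\nabla^2\Psi$. So a global minimizer gives a nondegenerate solution.

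Apply Lemma 7(a) to the statement that some global minimizer gives a solution whose norm is at most $1/s'$, and at which the domain polynomials and the absolute Jacobian determinant are at least $s'$. It shows that this solution is $L'$-regular, for a computable $L'=L^{O(1)}$ that also bounds the size of the system.

Theorem 3, applied at size $CL'$ with $C$ large, returns an approximation whose $y$-part lies in $U$ and changes $u_0$ by at most $\varepsilon_L/2$.

Q.E.D.

## 6 Recovering the value and the duality state

### 6.1 A formulation on simplices

Introduce a variable $t_0>0$. Replace the objective of $(SP)$ by the constraint $g_0(t)+t_0^{-1}\le t_0$, and add the redundant constraint $0\le t_0+1$. We minimize

$$
\pi_0=t_0/(1+t_0).
$$

Let $v\in[0,1]$ be the infimum, with $v=1$ for an inconsistent program. The map $t_0\mapsto t_0-t_0^{-1}$ is an increasing bijection from $R_{++}$ onto $R$. Hence

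$$
V=\frac v{1-v}-\frac{1-v}v, \tag{10}
$$

with $V=\pm\infty$ at the endpoints, and $V$ is attained exactly when $v$ is.

Move terms across each constraint so that both sides have positive coefficients, which we still call $c_i$. A nonzero $\sigma_k$ counts as a term with exponent vector zero. If a right side is empty, or an equation has an empty side, the program is inconsistent. Assume that this does not happen.

Divide each term by the right side of its constraint, and call the quotient $\pi_i$. Give the left side of each inequality one extra coordinate, its slack. Each side is now a **block** of coordinates with sum $1$. Term coordinates are positive and slacks are nonnegative. One of the term coordinates is $\pi_0$.

Conversely, such a vector $\pi$ comes from a feasible point exactly when the linear equations

$$
\log(\pi_i/c_i)=a_i\cdot\zeta-\mu_k\qquad(i\text{ a term of constraint }k)
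$$

are solvable for $\zeta$ and $\mu$. In that case $(t_0,t)=e^\zeta$ is feasible, and $e^{\mu_k}$ is the right side of constraint $k$. Solvability is equivalent to

$$
u_r(\pi):=\prod_i(\pi_i/c_i)^{b_{ri}}=1,\qquad r=1,\dots,\kappa. \tag{12}
$$

Here the $b_r$ form an integer basis of the space of vectors $b$ that satisfy $\sum b_ia_i=0$ and sum to zero over the terms of each constraint. Such a basis is computable in polynomial time.

A vector in this space is determined by its entries on the $n$ original terms and the three terms containing $t_0$. Their exponent vectors have rank $\operatorname{rank}A+1$. Hence

$$
\kappa\le d+3.
$$

### 6.2 Reducing the dimension

Let $\Delta$ be the set of strictly positive vectors $\pi$ with all block sums equal to $1$. Index the coordinates by distinct small integers $i$. Given $h$ monomials $\pi^{b_1},\dots,\pi^{b_h}$, define for $y=(\theta,\xi)\in R^{h}\times R^{h+1}$

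$$
x_i(y)=\sum_{r=1}^h\theta_rb_{ri}+\sum_{l=0}^h\xi_l\,i^l,\qquad
\lambda_S(y)=\sum_{i\in S}x_i(y),\qquad
\pi_i(y)=\frac{x_i(y)}{\lambda_S(y)},
$$

where $S$ is the block containing $i$. Let $\Omega$ be the set on which all $x_i\lambda_S$ and all $\lambda_S^2$ are positive. On $\Omega$ we have $\pi(y)\in\Delta$, and each $\pi_i(y)=(x_i\lambda_S)/\lambda_S^2$ is a power product of quadratic polynomials.

**Proposition 2** *The image of $\pi(\Omega)$ under $\pi\mapsto(\pi^{b_1},\dots,\pi^{b_h})$ is dense in the image of $\Delta$.*

**Proof** Put $\beta(\pi)=(\log\pi^{b_r})_{r\le h}$, and let $O\subset R^h$ be a bounded open box that meets $\beta(\Delta)$. We show that it meets $\beta(\pi(\Omega))$.

Choose $\xi$ so that the numbers $\omega_i=\sum_l\xi_li^l$ are positive and, for every $\theta$, at most $h$ of the numbers $\omega_i+\sum_r\theta_rb_{ri}$ vanish. This is possible for the following reason. On any $h+1$ indices the values $\omega_i$ are arbitrary, by polynomial interpolation, whereas the sums $\sum_r\theta_rb_{ri}$ fill a subspace of dimension at most $h$. So only finitely many proper subspaces of $\xi$ are excluded, and we take $\xi$ near $(1,0,\dots,0)$ outside them.

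Let $\psi$ be the sum of the logarithms of the distances to the faces of $O$. The function

$$
\sum_i\omega_i\log\pi_i+\psi(\beta(\pi))
$$

tends to $-\infty$ at the boundary of $\Delta\cap\beta^{-1}(O)$. It therefore has a maximizer $\hat\pi$. With $\theta=\nabla\psi(\beta(\hat\pi))$, the Lagrange conditions read

$$
x_i(\theta,\xi)=\mu_S\,\hat\pi_i\qquad(i\in S)
$$

for some multipliers $\mu_S$.

By the choice of $\xi$, the blocks with $\mu_S=0$ contain at most $h$ indices altogether. Choose $\xi'$ with $\sum_l\xi'_li^l=\hat\pi_i$ at these indices, and put $y_s=(\theta,\xi+s\xi')$.

On blocks with $\mu_S=0$ we have $x_i(y_s)=s\hat\pi_i$, so $\pi_i(y_s)=\hat\pi_i$. On the other blocks, $\pi_i(y_s)\to\hat\pi_i$ as $s\to0$. Hence, for small $s>0$, we have $y_s\in\Omega$ and $\beta(\pi(y_s))\in O$.

Q.E.D.

For a posynomial program, the formula $\pi_i=x_i/\lambda_S$ recalls the classical recovery of primal terms from dual variables. That recovery fails when a multiplier vanishes. The additional $h+1$ parameters $\xi$ remove this difficulty.

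### 6.3 Proofs of the main results

**Proof of Theorem 1** Let $\Pi(\pi)$ be the product of the term coordinates. For $s,s'\in(0,1)$ define

$$
v_1(s)=\min\{\pi_0\mid\pi\in\bar\Delta,\ \Pi(\pi)\ge s,\ u_r(\pi)=1\text{ for all }r\},
$$

$$
v_2(s,s')=\inf\{\pi_0\mid\pi\in\Delta,\ s<\Pi(\pi)<2,\ |u_r(\pi)-1|<s'\text{ for all }r\}.
$$

Both are taken to be $1$ when the set is empty. The first set is compact, because $\Pi\ge s$ keeps all term coordinates at least $s$. Clearly $v_1(s)\downarrow v$ as $s\downarrow0$.

Put $v_3(s)=\lim_{s'\downarrow0}v_2(s,s')$. Then

$$
v_1(s)\le v_3(s)\le v_1(2s)\qquad(0<s<1/2). \tag{13}
$$

The left inequality follows by taking limit points of near-minimizers. The right one holds because each point of $\bar\Delta$ is a limit of points of $\Delta$.

It follows that $v_3(s)\to v$. It also follows that, when $v<1$, the infimum $v$ is attained exactly when $v_3(s)=v$ for all small $s$.

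The definition of $v_2$ involves the $h=\kappa+2\le d+5$ monomials $\pi_0,\Pi,u_1,\dots,u_\kappa$, and imposes only open conditions on them. By Proposition 2, we may replace $\Delta$ by $\pi(\Omega)$ without changing $v_2$. We include the $c_i$ among the $P_i$ as constant polynomials. Proposition 1 then applies, in dimension $2h+1$.

Thus, when $s$ and $s'$ have the form $\varepsilon_q$ with $q=(L+\ell)^{O(1)}$, we can compute $v_2(s,s')$ within $\varepsilon_{(L+\ell)^{O(1)}}$ at the cost stated in the theorem.

Lemma 7(a) supplies such an $s$ with $|v_3(s)-v|\le\varepsilon_{\ell+1}$. For any such $s$, it then supplies $s'$ with $|v_2(s,s')-v_3(s)|\le\varepsilon_{\ell+2}$. Hence both $v$ and $v_3(s)$ can be approximated to any accuracy $\varepsilon_{(L+\ell)^{O(1)}}$.

By Lemma 7(b), a sufficiently accurate approximation of this kind determines whether $v=0$ or $v=1$. If neither holds, the same lemma bounds $v$ away from $0$ and $1$. So (10) gives $V$ to any such accuracy, and Lemma 7(b) then gives the sign of $V-r$.

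Finally, by Lemma 7(a), the truth of $v_3(s)=v$ for all small $s$ is decided at one value $s=\varepsilon_{L^{O(1)}}$. We test this equality by approximation and Lemma 7(b). This decides attainment.

Q.E.D.

**Proof of Theorem 2** Theorem 1 decides whether $(GP)$ is consistent and gives $V$.

Replacing the right-hand sides by $1+s$ does not change the degree of difficulty. After a substitution that makes the exponents integers, $V(s)$ is defined by a formula of format $L^{O(1)}$. By Lemma 7(a), $(GP)$ is subconsistent exactly when the perturbed program is consistent at one value $s=\varepsilon_{L^{O(1)}}$. This number has a short straight-line program, so Theorem 1 applies.

Let $v(s)\in[0,1]$ correspond to $V(s)$ under (10), and let $\bar v=\lim_{s\downarrow0}v(s)$. Lemma 7(a) gives $s=\varepsilon_{(L+\ell)^{O(1)}}$ with $|v(s)-\bar v|\le\varepsilon_{\ell+1}$. So $\bar v$ can be approximated in the same way as $v$. By Lemma 7(b), we can decide whether $\bar V$ is zero, finite and positive, or infinite, and we can approximate it when it is finite.

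Consistency of $(GD)$ is a linear program with rational data, which is solvable in polynomial time. When $(GD)$ is consistent, (3) gives $V_{GD}$. These answers identify the cell of Table 1.

Q.E.D.

**Proof of Corollary 1** Divide the equations by one monomial. They become $m$ affine equations in the remaining $m+k$ monomials. If their linear part, or the matrix of exponents, has rank less than $m$, then there is no nondegenerate solution.

Otherwise, parametrize the affine solution space by affine polynomials $P_1,\dots,P_{m+k}$ in $y\in R^k$. The monomial map is a diffeomorphism from $R^m_{++}$ onto a manifold defined by $k$ monomial equations. Nondegenerate solutions are the transversal intersections of this manifold with the affine space. They therefore correspond to the nondegenerate solutions of a system of order $k$ in $R^k$, which is the Gale dual system of [5].

By Lemma 2, there are finitely many such solutions. By Lemma 7(a), all of them are $L^{O(1)}$-regular. The length of a clean list is their number.

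Q.E.D.

## 7 Concluding remarks

The degree of difficulty was introduced as a count of the free variables in the dual program. The results above show that it also bounds the exponent in the cost of solving a geometric program exactly. Our conclusions are as follows.

- *The duality state* of a posynomial program of bounded degree of difficulty can be determined with polynomially many arithmetic operations. This includes the states in which the primal is only subconsistent.
- *Nonconvex programs* of bounded degree of difficulty are no harder in this model, for consistency, boundedness, attainment and the value.
- *The algorithm is theoretical.* Its exponent is large, it uses rational numbers of exponential length, and we have not implemented it.
- *Two questions are not settled here.* We do not obtain a polynomial bound for posynomial programs of unbounded degree of difficulty. Nor do we obtain a polynomial bit bound, for which Remark 1 identifies an obstacle.

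## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, "On the complexity of numerical analysis," *SIAM Journal on Computing* 38 (2009) 1987–2006.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, Berlin, 2006).

[3] D.J. Bates and F. Sottile, "Khovanskii–Rolle continuation for real solutions," *Foundations of Computational Mathematics* 11 (2011) 563–587.

[4] F. Bihan, J.M. Rojas and C.E. Stella, "Faster real feasibility via circuit discriminants," in: *Proceedings of ISSAC* (2009) pp. 39–46.

[5] F. Bihan and F. Sottile, "New fewnomial upper bounds from Gale dual polynomial systems," *Moscow Mathematical Journal* 7 (2007) 387–407.

[6] P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter, "Interior-point methods for unconstrained geometric programming and scaling problems," arXiv:2008.12110 (2020).

[7] R.J. Duffin and E.L. Peterson, "Geometric programming with signomials," *Journal of Optimization Theory and Applications* 11 (1973) 3–35.

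[8] R.J. Duffin, E.L. Peterson and C. Zener, *Geometric Programming: Theory and Application* (Wiley, New York, 1967).

[9] K. Etessami, A. Stewart and M. Yannakakis, "A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing," *ACM Transactions on Computation Theory* 6 (2014).

[10] S. Friedland and S. Gaubert, "Complexity of geometric programming in the Turing model and application to nonnegative tensors," arXiv:2301.10637 (2023).

[11] W. Gochet, K.O. Kortanek and Y. Smeers, "On a classification scheme for geometric programming and complementarity theorems," *Applicable Analysis* 6 (1976) 47–59.

[12] A.G. Khovanskii, *Fewnomials* (American Mathematical Society, Providence, RI, 1991).

[13] P. Koiran, "The real dimension problem is $NP_R$-complete," *Journal of Complexity* 15 (1999) 227–238.

[14] K.O. Kortanek, X. Xu and Y. Ye, "An infeasible interior-point algorithm for solving primal and dual geometric programs," *Mathematical Programming* 76 (1997) 155–181.

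[15] P. Pébay, J.M. Rojas and D.C. Thompson, "Optimizing $n$-variate $(n+k)$-nomials for small $k$," *Theoretical Computer Science* 412 (2011) 1457–1469.

[16] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM Journal on Computing* 21 (1992) 1008–1025.

[17] J.M. Rojas, "Counting real roots in polynomial-time via Diophantine approximation," *Foundations of Computational Mathematics* 24 (2024) 639–681.

[18] J.M. Rojas and Y. Ye, "On solving univariate sparse polynomials in logarithmic time," *Journal of Complexity* 21 (2005) 87–110.

[19] M. Sagraloff, "A near-optimal algorithm for computing real roots of sparse polynomials," in: *Proceedings of ISSAC* (2014) pp. 359–366.

[20] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions," *Journal of Complexity* 10 (1994) 271–280.
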